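# A Selection Principle for the Exact Penalty Function Method in Continuous Inequality Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The exact penalty function of Yu, Teo, Zhang and Bai provides, with each approximate solution, a density that estimates the Lagrange multiplier. In this paper, we ask which multiplier and which solution it selects when they are not unique. We assume twice continuously differentiable constraints, a constraint qualification, and penalty exponents $\gamma\ge\alpha$.

For a convex problem with a compact solution set, whose multipliers are carried by finitely many nondegenerate interior contact points, the estimate converges. Every primal–dual cluster point is a saddle point of $\sum_i\kappa_i(x)^{1/3}\mu_i^{5/3}$, where $\kappa_i$ and $\mu_i$ are the curvature and the mass at the $i$th contact.

At a strongly unique solution of a possibly nonconvex problem, with contacts of finite orders $k_i$, the limit is found by successively minimizing weighted sums of the powers $\mu_i^{2-1/(k_i+1)}$, provided that no order exceeds twice a certain critical order. The factor two is sharp. Beyond it, the limit can depend on mixed derivatives of the constraints, and we determine it for generic data. For infinitely differentiable data, the limit at such a solution exists without genericity. Four examples are worked out.

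## 1 Introduction

Design specifications that must hold over a whole band of frequencies or interval of time lead to problems of the form

$$\min\ f(x)\tag{1.1a}$$

$$\text{subject to}\quad \phi_j(x,\omega)\le0,\quad\forall\,\omega\in\Omega,\ j=1,\dots,m,\tag{1.1b}$$

where $x\in\mathbb R^n$ and $\Omega$ is a compact interval. We call this Problem (P). Throughout, $f$ is of class $C^1$ and each $\phi_j$ is of class $C^2$.

In [14], Yu, Teo, Zhang and Bai adapt a construction of Huyer and Neumaier [9] to Problem (P). For $\epsilon>0$, their penalty function is

$$f_\sigma(x,\epsilon)=f(x)+\epsilon^{-\alpha}\sum_{j=1}^m\int_\Omega\big(\phi_j(x,\omega)-\epsilon^\gamma W_j\big)_+^2\,d\omega+\sigma\epsilon^\beta,\tag{1.2}$$

where $u_+=\max\{u,0\}$, $W_j\in(0,1)$, and the other parameters are positive. Their exactness analysis takes $\gamma>\alpha$. Related penalty functions are studied in [11] and [6], and a recent method combining exact penalties with adaptive discretization is given in [5].

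The first-order condition for (1.2) contains a density that plays the role of a Lagrange multiplier. In [4], convergence results for dual sequences are proved for a broad class of methods in convex semi-infinite programming. However, we know of no work that identifies the limit of this density when Problem (P) has several multipliers.

For finitely many convex constraints, the answer is classical: the quadratic penalty selects the multiplier of least Euclidean norm (see [13] for linear programs, and [2], [3] for general selection principles). On an interval, one would expect the multiplier of least $L^2$ norm. But if the constraints are active at only finitely many points, no nonzero multiplier has a density, and this rule selects nothing.

The closest analogue that we know concerns Gibbs measures. In [10] and [1], their zero-temperature limits are shown to concentrate on the flattest minima of the energy, with weights given by its leading terms. This corresponds to an exponential penalty for a constraint $x\le s(\omega)$ with scalar $x$. There, changing $x$ only raises or lowers the constraint function. In Problem (P), it also bends and tilts it.

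In this paper, we determine the selection made by (1.2) in two settings, and both effects appear.

- For convex problems with nondegenerate interior contacts, bending couples the choice of the solution to that of the multiplier, and the limit solves a zero-sum game (Theorem 2.5). No strict complementarity or growth condition is needed.
- At a strongly unique solution with contacts of finite orders, tilting has no effect if no order exceeds twice a critical order (Theorem 2.10). This bound is sharp. Beyond it, we give the rule for generic data (Theorem 2.11).

For $C^\infty$ data with contacts of finite orders, Theorem 2.12 shows that the limit exists at every strongly unique solution, and also for convex problems with growth of finite order.

Rescaling to identify a selected minimizer is in the spirit of [2] and [10]. Real algebraic geometry is used in [8] to prove convergence of a central path, and we apply that idea to a Taylor model of the problem.

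Section 2 contains the results and their proofs. Section 3 gives a procedure for computing the limit, followed by four examples. Section 4 lists the cases left open.

## 2 Selection by the exact penalty function

Let $Y=\{1,\dots,m\}\times\Omega$, with Lebesgue measure on each copy of $\Omega$. For $y=(j,\omega)$, write $\phi(x,y)=\phi_j(x,\omega)$ and $W(y)=W_j$. Put $\eta=\epsilon^\alpha/2$. The equation $\nabla_xf_\sigma(x_\epsilon,\epsilon)=0$ becomes

$$\nabla f(x_\epsilon)+\int_Y\lambda_\epsilon(y)\nabla_x\phi(x_\epsilon,y)\,dy=0,\qquad \lambda_\epsilon=\eta^{-1}\big(\phi(x_\epsilon,\cdot)-\epsilon^\gamma W\big)_+ .\tag{2.1}$$

**Definition 2.1.** A *stationary sequence* is a sequence of pairs $(x_\epsilon,\epsilon)$ satisfying (2.1), with $\epsilon>0$ and $\epsilon\to0$.

This covers the local minimizers considered in [14, Theorem 2.3]. It also covers minimization with $\epsilon$ held at a lower bound, as in [14, Remark 3], when that bound tends to zero.

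For feasible $x$, the points of $Y(x)=\{y:\phi(x,y)=0\}$ are called *contacts*. Let $\Lambda(x)$ be the set of *multipliers*, that is, finite nonnegative measures $\mu$ on $Y(x)$ such that

$$\nabla f(x)+\int\nabla_x\phi(x,y)\,d\mu(y)=0.$$

The Mangasarian–Fromovitz constraint qualification (MFCQ) holds at $x$ if some $\bar d$ satisfies $\langle\nabla_x\phi(x,y),\bar d\rangle<0$ on $Y(x)$. Convergence of $\lambda_\epsilon$ means weak* convergence of the measures $\lambda_\epsilon\,dy$.

**Lemma 2.2.** *Suppose that a stationary sequence satisfies $x_\epsilon\to x^*$, where $x^*$ is feasible and satisfies MFCQ. Then $\int\lambda_\epsilon$ is bounded, and every cluster point of $\lambda_\epsilon$ belongs to $\Lambda(x^*)$.*

*Proof.* The support of $\lambda_\epsilon$ eventually lies in any given neighborhood of $Y(x^*)$. On a small such neighborhood, $\langle\nabla_x\phi(x_\epsilon,y),\bar d\rangle$ stays below a negative constant. Taking the inner product of (2.1) with $\bar d$ bounds $\int\lambda_\epsilon$. We may then pass to the limit in (2.1). □

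### 2.1 Convergence analysis for nondegenerate contacts

In this subsection, we assume the following.

**(A1)** The functions $f$ and $\phi(\cdot,y)$ are convex, Slater's condition holds, and the solution set $X^*$ is nonempty and compact.

Let $f^*$ be the optimal value. By convexity, a nonnegative measure $\mu$ is a multiplier at a given solution exactly when

$$f(x)+\int\phi(x,y)\,d\mu(y)\ge f^*\quad\text{for all }x.\tag{2.2}$$

Thus all solutions have the same multiplier set $\Lambda$. Slater's condition implies MFCQ, so $\Lambda$ is nonempty, convex and compact.

**(A2)** The union of the supports of the multipliers is a finite set $T=\{y_1,\dots,y_r\}$ of interior points. For some $x^0\in X^*$, we have $\phi_{\omega\omega}(x^0,y_i)<0$ for all $i$.

Nothing is assumed about contacts outside $T$. Write $\mu_i=\mu(\{y_i\})$. For $x\in X^*$, define

$$\kappa_i(x)=-\tfrac12\phi_{\omega\omega}(x,y_i)=-\lim_{t\to0}t^{-2}\phi(x,y_i+t).$$

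The second expression shows that $\kappa_i$ is nonnegative and concave on $X^*$. For $w\in C(Y)$, put

$$\Psi_w(x,\mu)=\sum_{i=1}^r\Big[A\,\kappa_i(x)^{1/3}\mu_i^{5/3}+w(y_i)\mu_i\Big],\qquad A=\tfrac35\big(\tfrac34\big)^{2/3}.\tag{2.3}$$

This function is continuous, concave in $x$ and convex in $\mu$. By the minimax theorem, it has a saddle value $V(w)$ on $X^*\times\Lambda$. Let $\Phi_w(\mu)=\max_{x\in X^*}\Psi_w(x,\mu)$.

**Lemma 2.3.** *If $\mu_i>0$, then $\kappa_i$ has the same positive value at all maximizers of $\Psi_w(\cdot,\mu)$. Moreover, $\Phi_w$ is strictly convex on $\Lambda$.*

*Proof.* Suppose that a maximizer $x$ has $\kappa_i(x)=0$. Move to $(1-t)x+tx^0$. By concavity, the $i$th term gains at least a positive multiple of $t^{1/3}$, and the other terms lose at most $O(t)$. This is impossible for small $t$. If two maximizers had different values of $\kappa_i$, their midpoint would be better, since the cube root is increasing and strictly concave.

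Now let $\bar\mu$ be the midpoint of two distinct multipliers $\mu,\mu'$, and let $x$ maximize $\Psi_w(\cdot,\bar\mu)$. If $\mu_i\ne\mu_i'$, then $\bar\mu_i>0$, so $\kappa_i(x)>0$. Hence

$$2\Phi_w(\bar\mu)<\Psi_w(x,\mu)+\Psi_w(x,\mu')\le\Phi_w(\mu)+\Phi_w(\mu').\qquad\square$$

To identify the multiplier, we allow a general shift of the constraints. Define

$$F_{\eta,w}(x)=f(x)+\frac1{2\eta}\int_Y\big(\phi(x,\cdot)-\eta^{2/3}w\big)_+^2,\qquad G_\eta(w)=\eta^{-2/3}\big(f^*-\inf F_{\eta,w}\big).$$

For $\kappa>0$ and $\mu\ge0$, direct calculation gives

$$g_\kappa(z):=\frac12\int_{\mathbb R}(z-\kappa s^2)_+^2\,ds=\frac8{15}\kappa^{-1/2}z_+^{5/2},\qquad \sup_z\,[\mu z-g_\kappa(z)]=A\kappa^{1/3}\mu^{5/3}.\tag{2.4}$$

**Lemma 2.4.** *Let $w_\eta\to w$ uniformly as $\eta\to0$. For small $\eta$, the function $F_{\eta,w_\eta}$ has minimizers $x_\eta$, and their distance from $X^*$ tends to zero. Furthermore, $G_\eta(w_\eta)\to V(w)$, and every cluster point $\bar x$ of $x_\eta$ satisfies $\min_{\mu\in\Lambda}\Psi_w(\bar x,\mu)=V(w)$.*

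*Proof.* First minimize over the compact convex set $K=\{x:\operatorname{dist}(x,X^*)\le1\}$. On $X^*$, we have $F_{\eta,w_\eta}\le f^*+O(\eta^{1/3})$. Hence every cluster point of the minimizers over $K$ is feasible and has objective value at most $f^*$. For small $\eta$, all these minimizers are therefore interior to $K$. By convexity, they are exactly the global minimizers.

*Upper bound.* Let $x_\eta\to\bar x$ along a subsequence. Fix $\mu\in\Lambda$ and $\delta>0$. Put $\bar\kappa_i=\kappa_i(\bar x)+\delta$, and define $z_i$ by

$$\phi(x_\eta,y_i)=\eta^{2/3}\big(z_i+w(y_i)+\delta\big).$$

For $t$ in a small fixed symmetric interval and for small $\eta$, Taylor's formula gives

$$\phi(x_\eta,y_i+t)-\eta^{2/3}w_\eta(y_i+t)\ge\eta^{2/3}z_i+\phi_\omega(x_\eta,y_i)\,t-\bar\kappa_it^2 .$$

Since $u\mapsto u_+^2$ is convex, averaging over $t$ and $-t$ allows us to drop the linear term when bounding the integral from below. Since $\eta^{2/3}z_i\to0$, the positive part of the remaining parabola is supported in the chosen interval. Thus this interval contributes at least $\eta^{2/3}g_{\bar\kappa_i}(z_i)$ to the penalty term. By (2.2) and (2.4),

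$$G_\eta(w_\eta)\le\sum_i\big[\mu_i(z_i+w(y_i)+\delta)-g_{\bar\kappa_i}(z_i)\big]\le\sum_i\big[A\bar\kappa_i^{1/3}\mu_i^{5/3}+\mu_i(w(y_i)+\delta)\big].$$

As $\mu$ and $\delta$ are arbitrary, along the subsequence we obtain

$$\limsup G_\eta(w_\eta)\le\min_{\mu\in\Lambda}\Psi_w(\bar x,\mu)\le V(w).\tag{2.5}$$

*Lower bound.* Fix $x\in X^*$ with all $\kappa_i(x)>0$. The points of $T$ are then isolated in $Y(x)$. Put $c=-\nabla f(x)$ and $a(y)=\nabla_x\phi(x,y)$. Consider the problem

$$\sup_{d\in\mathbb R^n,\,z\in\mathbb R^r}\ \langle c,d\rangle-\sum_ig_{\kappa_i(x)}(z_i)\quad\text{subject to}\quad\langle a(y),d\rangle\le w(y)+z(y)\ \text{ on }Y(x),\tag{2.6}$$

where $z(y_i)=z_i$ and $z(y)=0$ outside $T$. It has strictly feasible points by MFCQ, and the supremum is unchanged when restricted to them.

For a strictly feasible $(d,z)$, evaluate $F_{\eta,w_\eta}$ at $x+\eta^{2/3}d$. Uniformly in $y$, the expression inside the positive part is

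$$\phi(x,y)+\eta^{2/3}\big(\langle a(y),d\rangle-w(y)+o(1)\big).$$

It is eventually negative outside any neighborhood of $T$. Near $y_i$, substitute $y=y_i+\eta^{1/3}s$. Dominated convergence bounds the contribution to the penalty term by $\eta^{2/3}(g_{\kappa_i(x)}(z_i)+o(1))$. Hence $\liminf G_\eta(w_\eta)$ is at least the value of (2.6), which is finite by (2.5).

A convex program with finite value and a strictly feasible constraint in $C(Y(x))$ has a Lagrange multiplier, with no duality gap [12, Chapter 8]. Thus, for some nonnegative measure $\mu$ on $Y(x)$, the value of (2.6) equals

$$\sup_{d,z}\Big[\langle c,d\rangle-\sum_ig_{\kappa_i(x)}(z_i)+\int\big(w+z-\langle a,d\rangle\big)\,d\mu\Big].$$

Finiteness forces $\int a\,d\mu=c$, so $\mu\in\Lambda$. By (2.4), the supremum is $\Psi_w(x,\mu)$. Therefore

$$\liminf G_\eta(w_\eta)\ge\min_{\mu\in\Lambda}\Psi_w(x,\mu).$$

The points with all $\kappa_i(x)>0$ are dense in $X^*$, by (A2) and concavity. Hence $\liminf G_\eta(w_\eta)\ge V(w)$. Together with (2.5), this proves the lemma. □

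**Theorem 2.5.** *Assume (A1), (A2) and $\gamma\ge2\alpha/3$. Put $w=0$ if $\gamma>2\alpha/3$, and $w=2^{2/3}W$ if $\gamma=2\alpha/3$. Then, for every stationary sequence:*

*(i) $\lambda_\epsilon$ converges to the unique minimizer $\mu^*$ of $\Phi_w$ on $\Lambda$.*

*(ii) $x_\epsilon$ approaches $X^*$, and each cluster point $\bar x$ forms with $\mu^*$ a saddle point of $\Psi_w$. Whenever $\mu_i^*>0$, the curvature $\kappa_i(\bar x)$ is positive and independent of the cluster point.*

*(iii) $f_\sigma(x_\epsilon,\epsilon)=f^*-\big(2^{-2/3}V(w)+o(1)\big)\epsilon^{2\alpha/3}+\sigma\epsilon^\beta$.*

*Proof.* Put $w_\eta=\epsilon^\gamma\eta^{-2/3}W$, so that $w_\eta\to w$. By convexity, $x_\epsilon$ minimizes $F_{\eta,w_\eta}$. Lemmas 2.3 and 2.4 give the uniqueness of $\mu^*$, as well as (ii) and (iii).

For (i), fix $q\in C(Y)$ and $t>0$. The inequality $u_+^2/(2\eta)\ge\lambda u-\eta\lambda^2/2$, valid for $\lambda\ge0$, gives

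$$F_{\eta,w_\eta+tq}(x)\ge f(x)+\int\lambda_\epsilon\big(\phi(x,\cdot)-\eta^{2/3}(w_\eta+tq)\big)-\frac\eta2\int\lambda_\epsilon^2 .$$

The right side is convex in $x$, and is minimized at $x_\epsilon$ by (2.1). Consequently,

$$G_\eta(w_\eta+tq)\le G_\eta(w_\eta)+t\int\lambda_\epsilon q .$$

By Lemma 2.2, every subsequence has a further subsequence along which $\lambda_\epsilon$ converges to some $\bar\mu\in\Lambda$. Let $\mu^t$ minimize $\Phi_{w+tq}$. Passing to the limit with Lemma 2.4, we find

$$V(w)+t\int q\,d\mu^t\le V(w+tq)\le V(w)+t\int q\,d\bar\mu .$$

By compactness and uniqueness, $\mu^t\to\mu^*$ as $t\to0$. Hence $\int q\,d\mu^*\le\int q\,d\bar\mu$ for every $q$. It follows that $\bar\mu=\mu^*$. □

### 2.2 Convergence analysis for contacts of arbitrary order

We now drop convexity. Fix a feasible point $x^*$, and translate it to the origin. Throughout this subsection, $\gamma\ge\alpha$, we consider a stationary sequence with $x_\epsilon\to0$, and the following conditions hold.

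**(A3)** MFCQ holds at $x^*$, and $Y(x^*)=\{y_1,\dots,y_r\}$. There are integers $k_i\ge1$ and constants $\kappa_i>0$ such that

$$\phi(x^*,y_i+t)=-(\kappa_i+o(1))|t|^{k_i}\qquad(t\to0,\ t\in D_i).$$

Here $D_i=\mathbb R$ at an interior point. At an endpoint, $D_i=[0,\infty)$ and $t$ is measured into the interval.

Put $c=-\nabla f(x^*)$, $a_i=\nabla_x\phi(x^*,y_i)$ and $a_i'=\partial_t\nabla_x\phi(x^*,y_i+t)|_{t=0}$. The multiplier set is the polytope $\Lambda=\{\mu\ge0:\sum_i\mu_ia_i=c\}$.

**(A4)** The vector $c$ lies in the interior of the cone generated by $a_1,\dots,a_r$.

This is the usual first-order condition for strong uniqueness. It holds, for example, if $\Lambda$ has more than one point and any $n$ or fewer of the $a_i$ are linearly independent. It makes $x^*$ a strict local minimizer, so stationary sequences converging to $x^*$ are obtained by minimizing $f_\sigma(\cdot,\epsilon)$ over a small ball.

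Define the *critical order* $k_*$ and the exponent $\theta$ by

$$k_*=\max\big\{k:\ c\in\operatorname{int}\operatorname{cone}\{a_i:k_i\ge k\}\big\},\qquad\theta=\frac{k_*}{k_*+1}.\tag{2.7}$$

In particular, $k_*\ge\min_ik_i$ and $\theta\ge1/2$. We shall use

$$\int_{D_i}(z-\kappa_i|s|^{k_i})_+\,ds=C_iz_+^{1+1/k_i},\qquad C_i=\frac{\ell_ik_i}{k_i+1}\,\kappa_i^{-1/k_i},\tag{2.8}$$

where $\ell_i=2$ at an interior point and $\ell_i=1$ at an endpoint.

**Lemma 2.6.** *We have $|x_\epsilon|=O(\eta^\theta)$.*

*Proof.* Otherwise, along a subsequence, $|x_\epsilon|/\eta^\theta\to\infty$, $x_\epsilon/|x_\epsilon|\to d$ and $\lambda_\epsilon\to\mu\in\Lambda$. If $\langle a_i,d\rangle<0$, then $\lambda_\epsilon$ eventually vanishes near $y_i$, so $\mu_i=0$. Hence $\langle c,d\rangle\ge0$.

The shift $\epsilon^\gamma W$ is $O(\eta)=o(|x_\epsilon|)$. If $\langle a_i,d\rangle>0$, it follows from (2.8) that $\int\lambda_\epsilon$ is at least a positive multiple of $|x_\epsilon|^{1+1/k_i}/\eta$. For $k_i\ge k_*$, this contradicts Lemma 2.2. Thus $\langle a_i,d\rangle\le0$ whenever $k_i\ge k_*$. Since $d\ne0$, (2.7) gives $\langle c,d\rangle<0$, a contradiction. □

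Pass to any subsequence along which

$$x_\epsilon/\eta^\theta\to d,\qquad\lambda_\epsilon\to\mu.\tag{2.9}$$

Put $v_i=\langle a_i,x_\epsilon\rangle$ and $b_i=\langle a_i',d\rangle$. The number $b_i$ measures the tilt at $y_i$. We assign to each contact a width $h_i$, an exponent $e_i<1$, and a profile $p_i$ on $D_i$.

| Type | Condition | $h_i$ | $e_i$ | $p_i(s)$ |
|---|---|---|---|---|
| I | $k_i\le2k_*$ | $\eta^{1/(k_i+1)}$ | $k_i/(k_i+1)$ | $-\kappa_i\lvert s\rvert^{k_i}$ |
| II | $k_i=2k_*+1$ | $\eta^{1/(k_i+1)}$ | $k_i/(k_i+1)$ | $b_is-\kappa_i\lvert s\rvert^{k_i}$ |
| III | $k_i>2k_*+1$, endpoint with $b_i<0$ | $\eta^{(1-\theta)/2}$ | $(1+\theta)/2$ | $b_is$ |
| IV | $k_i>2k_*+1$, all other cases | $\eta^{\theta/(k_i-1)}$ | $\theta k_i/(k_i-1)$ | $b_is-\kappa_i\lvert s\rvert^{k_i}$ |

Table 1: The four types of contact

For types I–III and $u>0$, let $z_i(u)$ be the unique number with $\int_{D_i}(z_i(u)+p_i)_+=u$, and put $z_i(0)=-\max p_i$. For type IV, put $z_i(u)=-\max p_i$ for all $u\ge0$. Define

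$$E_i(u)=\int_0^uz_i(u')\,du'.$$

This function is strictly convex for types I–III and linear for type IV.

**Lemma 2.7.** *Along (2.9), we have $\limsup v_i/\eta^{e_i}\le z_i(\mu_i)$. If $\mu_i>0$, then $v_i/\eta^{e_i}\to z_i(\mu_i)$.*

*Proof.* Both $|x_\epsilon|^2$ and $\epsilon^\gamma$ are $O(\eta)$. Hence, as $(\eta,t)\to0$,

$$\phi(x_\epsilon,y_i+t)-\epsilon^\gamma W(y_i)=v_i+\eta^\theta(b_i+o(1))t-(\kappa_i+o(1))|t|^{k_i}+O(\eta).\tag{2.10}$$

Restrict $t$ to a small fixed neighborhood of zero, set $t=h_is$, and write the left side as $\eta^{e_i}(\zeta+p_{i,\epsilon}(s))$, where $\zeta=v_i/\eta^{e_i}$.

The number $\theta-(k_i-1)/(k_i+1)$ has the sign of $2k_*+1-k_i$. Comparing powers of $\eta$ in (2.10) therefore shows that $p_{i,\epsilon}\to p_i$ locally uniformly in each of the four cases. It also shows that, for small $\epsilon$, the functions $p_{i,\epsilon}$ have a common upper bound tending to $-\infty$ as $|s|\to\infty$.

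The mass of $\lambda_\epsilon$ near $y_i$ is

$$h_i\eta^{e_i-1}\int(\zeta+p_{i,\epsilon})_+\,ds,\tag{2.11}$$

and it tends to $\mu_i$. Let $\zeta\to\zeta^*\in[-\infty,\infty]$ along a further subsequence. The integral in (2.11) tends to $\int_{D_i}(\zeta^*+p_i)_+$.

For types I–III, the prefactor in (2.11) equals one. Thus $\int_{D_i}(\zeta^*+p_i)_+=\mu_i$, which gives both assertions.

For type IV, the prefactor tends to infinity, so $\zeta^*\le-\max p_i$. If this inequality is strict, the integrand eventually vanishes, and $\mu_i=0$. □

**Definition 2.8.** Group the contacts into sets $I_1,\dots,I_L$ having equal exponents $e_i$, in increasing order of the exponent. Put $\Lambda_0=\Lambda$ and

$$\Lambda_l=\operatorname*{argmin}_{\nu\in\Lambda_{l-1}}\ \sum_{i\in I_l}E_i(\nu_i),\qquad l=1,\dots,L.\tag{2.12}$$

Stage $l$ is *decisive* if the coordinates $\nu_i$, $i\in I_l$, are constant on $\Lambda_l$.

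By strict convexity, only coordinates of type IV can fail to be constant. If all stages are decisive, $\Lambda_L$ is a single point.

**Lemma 2.9.** *If all stages are decisive, then the limit in (2.9) satisfies $\Lambda_L=\{\mu\}$.*

*Proof.* Let $\Lambda_L=\{\nu\}$. Suppose that $\mu\ne\nu$, and let $I_l$ be the first group on which they differ. Since they agree on the earlier groups, $\mu\in\Lambda_{l-1}$. Both are multipliers, so

$$\sum_i(\nu_i-\mu_i)v_i=\langle c-c,x_\epsilon\rangle=0 .$$

If $\nu_i\ne\mu_i$, then either $\mu_i>0$ or $\nu_i-\mu_i>0$. In both cases, Lemma 2.7 gives

$$(\nu_i-\mu_i)v_i\le\eta^{e_i}\big[(\nu_i-\mu_i)z_i(\mu_i)+o(1)\big].$$

Sum over these $i$, divide by the power of $\eta$ belonging to $I_l$, and pass to the limit. By convexity,

$$0\le\sum_{i\in I_l}(\nu_i-\mu_i)z_i(\mu_i)\le\sum_{i\in I_l}\big[E_i(\nu_i)-E_i(\mu_i)\big].$$

Thus $\mu\in\Lambda_l$. As stage $l$ is decisive, $\mu$ and $\nu$ agree on $I_l$, a contradiction. □

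**Theorem 2.10.** *Assume (A3), (A4), $\gamma\ge\alpha$ and $\max_ik_i\le2k_*$. For every stationary sequence converging to $x^*$, the estimate $\lambda_\epsilon$ converges to the unique multiplier obtained by minimizing successively, for $k=1,2,\dots$,*

$$\sum_{i:\,k_i=k}C_i^{-k/(k+1)}\mu_i^{\,2-1/(k+1)}.\tag{2.13}$$

*Each minimization is over the minimizers of the preceding ones, starting from $\Lambda$.*

*Proof.* All contacts are of type I, so every stage is decisive. By (2.8), $z_i(u)=(u/C_i)^{k_i/(k_i+1)}$. The objectives in (2.12) are therefore positive multiples of those in (2.13), and they do not depend on $d$. By Lemmas 2.2, 2.6 and 2.9, every subsequence has a further subsequence converging to the stated multiplier. □

The condition on the orders always holds when they are all 1 or 2. Example 3 shows that $2k_*$ cannot be replaced by any larger integer.

**Theorem 2.11.** *Assume (A3), (A4) and $\gamma\ge\alpha$, and let a stationary sequence converge to $x^*$. Suppose that $c$ lies in no proper subspace spanned by some of the $a_i$. Then:*

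*(i) $(x_\epsilon-x^*)/\eta^\theta$ converges to the unique solution $d$, which is nonzero, of*

$$\max_d\ \langle c,d\rangle-\sum_{k_i=k_*}\frac{C_i}{2+1/k_*}\langle a_i,d\rangle_+^{2+1/k_*}\quad\text{subject to}\quad\langle a_i,d\rangle\le0\ \ (k_i>k_*).\tag{2.14}$$

*(ii) If all stages of (2.12), formed with this $d$, are decisive, then $\lambda_\epsilon$ converges to the single point of $\Lambda_L$.*

*(iii) For fixed $c,a_i,k_i,\kappa_i,D_i$, all stages are decisive for Lebesgue almost every $(a_1',\dots,a_r')$.*

*Proof.* Take a subsequence as in (2.9). The difference $e_i-\theta$ has the sign of $k_i-k_*$. Thus Lemma 2.7 gives the following.

- If $k_i<k_*$, then $\mu_i=0$.
- If $k_i=k_*$, then $\mu_i=C_i\langle a_i,d\rangle_+^{1+1/k_*}$.
- If $k_i>k_*$, then $\langle a_i,d\rangle\le0$, with equality when $\mu_i>0$.

Substitute $c=\sum_i\mu_ia_i$ into (2.14). At a feasible $d'$, the objective becomes a sum of concave functions of the separate numbers $\langle a_i,d'\rangle$. By the relations above, each term is maximal at $d'=d$. A term with $\mu_i>0$ is maximal only if $\langle a_i,d'\rangle=\langle a_i,d\rangle$. The corresponding vectors $a_i$ span $\mathbb R^n$, by the assumption on $c$. Hence $d$ is the unique solution.

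If $d=0$, then $c$ is a strictly positive combination of spanning vectors $a_i$ with $k_i>k_*$. This contradicts the maximality of $k_*$. This proves (i), and (ii) follows from Lemma 2.9.

For (iii), note that $d\ne0$ does not depend on the $a_i'$. It therefore suffices to consider almost every $(b_1,\dots,b_r)$. Fix an open orthant of these vectors, so that the types and groups are fixed. For type IV, the number $R_i=\max p_i$ is a positive multiple of $|b_i|^{k_i/(k_i-1)}$. We may use it as a coordinate in place of $b_i$.

Fix all coordinates except the $R_i$ belonging to stage $l$. Then $\Lambda_{l-1}$ is fixed, and the optimal value of stage $l$ is a finite concave function of these $R_i$. Each minimizer $\nu$ supplies the supergradient $(-\nu_i)$. A finite concave function is differentiable almost everywhere, and at such points the stage is decisive. The exceptional set is semialgebraic, hence measurable. Fubini's theorem completes the proof. □

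### 2.3 Existence of the limit

The next result allows stages that are not decisive. In the convex case, it also dispenses with strong uniqueness.

**Theorem 2.12.** *Let $f$ and $\phi$ be of class $C^\infty$, let $\gamma\ge\alpha$, and let (A3) hold at $x^*$. Suppose that either*

*(a) condition (A4) holds; or*

*(b) $f$ and all $\phi(\cdot,y)$ are convex, and for some integer $N\ge1$ we have $f(x)\ge f(x^*)+|x-x^*|^N$ for all feasible $x$ near $x^*$.*

*Then there is a single multiplier to which $\lambda_\epsilon$ converges along every stationary sequence with $x_\epsilon\to x^*$.*

*Proof.* Take $x^*=0$. We first show that $|x_\epsilon|\le M\eta^\rho$ for some $M$ and some rational $\rho>0$. In case (a), Lemma 2.6 gives this with $\rho=1/2$.

In case (b), $\int(\phi(x_\epsilon,\cdot)-\epsilon^\gamma W)_+=O(\eta)$ by Lemma 2.2. Lipschitz continuity in $\omega$ then gives $\max_y\phi(x_\epsilon,y)_+=O(\eta^{1/2})$. MFCQ provides a Slater point. Moving toward it, we find a feasible $x'$ with $|x'-x_\epsilon|=O(\eta^{1/2})$. Since $x_\epsilon$ minimizes the convex function $f_\sigma(\cdot,\epsilon)$, we have $f(x_\epsilon)\le f(0)$. Thus $|x'|^N=O(\eta^{1/2})$, and we may take $\rho=1/(2N)$.

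For $\tau\in\mathbb R^m$, regarded as a function on $Y$, put $\lambda=\eta^{-1}(\phi(x,\cdot)-\tau)_+$. Call $(x,\tau)$ *admissible at $\eta$* if

$$|x|\le M\eta^\rho,\qquad\tau\in[0,2\eta]^m,\qquad\Big|\nabla f(x)+\int\lambda\nabla_x\phi(x,\cdot)\Big|\le2\eta.\tag{2.15}$$

For small $\eta$, the proof of Lemma 2.2 bounds $\int\lambda$ uniformly over admissible pairs. By (A3), the first two conditions confine the support of $\lambda$ to within distance $\eta^{\rho'}$ of the contacts, where $\rho'=\rho/(2\max_ik_i)$.

Consider two admissible pairs at the same $\eta$. Since $(u_+-u'_+)^2\le(u_+-u'_+)(u-u')$,

$$\eta\|\lambda-\lambda'\|_2^2\le\int(\lambda-\lambda')\big(\phi(x,\cdot)-\phi(x',\cdot)\big)+O(\eta).$$

We also have

$$\phi(x,y)-\phi(x',y)\le\langle\nabla_x\phi(x,y),x-x'\rangle+O(\eta).$$

This follows from $|x-x'|^2=O(\eta)$ in case (a), and from convexity in case (b). Apply it also with $x$ and $x'$ interchanged, and use (2.15). We obtain

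$$\eta\|\lambda-\lambda'\|_2^2\le-\langle\nabla f(x)-\nabla f(x'),x-x'\rangle+O(\eta)\le O(\eta),$$

where the last inequality holds for the same two reasons. By the Cauchy–Schwarz inequality and the bound on the supports,

$$\|\lambda-\lambda'\|_1=O(\eta^{\rho'/2})\to0.\tag{2.16}$$

Now replace $f$ by its Taylor polynomial at $0$, and $\phi$ near $y_i$ by its Taylor polynomial at $(0,y_i)$. Take the degrees to be at least $3/\rho'$, and integrate only within distance $\eta^{\rho'}$ of the contacts. Under the first two conditions of (2.15), this changes the function values and gradients by $O(\eta^3)$. It therefore changes the residual in (2.15), and the mass near each contact, by $O(\eta^2)$.

Let $\mathcal S$ consist of the triples $(\eta,x,\tau)$ satisfying (2.15) for this polynomial model, with the residual bounded by $\eta$ instead of $2\eta$. For small $\eta$, the set $\mathcal S$ contains $(\eta,x_\epsilon,\epsilon^\gamma W)$, and each of its points is admissible for the original data.

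We use three standard facts [7]: semialgebraic sets have finite cell decompositions; a semialgebraic family of nonempty sets has a semialgebraic selection; and a bounded semialgebraic function of one variable has one-sided limits.

Each integral in the model is an integral of a polynomial over finitely many intervals with semialgebraic endpoints. Hence $\mathcal S$ and the model masses are semialgebraic. The projection of $\mathcal S$ onto the $\eta$-axis accumulates at zero, so it contains an interval $(0,\eta_0)$. Choose a semialgebraic selection from $\mathcal S$ over this interval. Its masses are bounded near zero, and therefore converge. By (2.16), the masses of $\lambda_\epsilon$ have the same limits.

Any two stationary sequences can be treated with a common $M$, so they have the same limit. □

## 3 Algorithm and examples

Under (A3), (A4) and $\gamma\ge\alpha$, the selected multiplier can be computed from finitely many numbers attached to the contacts.

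**Algorithm 1**

**Step 1** Determine $a_i$, $k_i$, $\kappa_i$, the polytope $\Lambda$ and the critical order $k_*$.

**Step 2** If $\max_ik_i\le2k_*$, minimize (2.13) successively and return the result.

**Step 3** Otherwise, check the condition on $c$ in Theorem 2.11. Solve (2.14), and classify the contacts by Table 1.

**Step 4** Carry out (2.12). If the condition on $c$ holds and every stage is decisive, return the single point of $\Lambda_L$. Otherwise, the algorithm makes no prediction.

**Remark 1.** Stationary sequences arise even without a lower bound on $\epsilon$. In Theorem 2.5, suppose that $0\notin\Lambda$ and $\beta>2\alpha/3$. Then $V(w)>0$, so part (iii) gives $\min_xf_\sigma(x,\epsilon)<f^*$ for small $\epsilon>0$. Minimizing over a fixed small range of $\epsilon$ yields local minimizers of $f_\sigma$ with $\epsilon>0$ and $\epsilon\to0$ as $\sigma\to\infty$.

**Remark 2.** Theorem 2.5 determines the selected solution uniquely when the curvatures $\kappa_i$ with $\mu_i^*>0$ distinguish the points of $X^*$. Some such restriction is needed, since the penalty cannot fix a variable that enters only inactive constraints.

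In the examples, $\gamma\ge\alpha$ and the $W_j$ are equal.

**Example 1** Minimize $-x_0$ subject to

$$x_0-x_1\omega^2\le0,\qquad x_0-8(1-x_1)\omega^2\le0,\qquad\forall\,\omega\in[-1,1].$$

The solutions are the points $(0,x_1)$ with $0\le x_1\le1$. The multipliers place masses $\mu_1,\mu_2\ge0$, with sum one, at $\omega=0$. By Hölder's inequality,

$$\Phi_0(\mu)=A\big(\mu_1^{5/2}+\sqrt8\,\mu_2^{5/2}\big)^{2/3}.$$

Theorem 2.5 gives $\mu^*=(2/3,1/3)$ and $x_\epsilon\to(0,2/3)$.

Now replace the integral by Simpson's rule, as in [14], on a fixed grid containing $0$. For small $\epsilon$, each fixed $x_1\in(0,1)$ extends to a minimizer at which only the node $0$ contributes to the penalty. Its masses are $(1/2,1/2)$, however fine the grid. Thus refining the grid and letting $\epsilon\to0$ do not commute.

**Example 2** Approximate the Chebyshev polynomial $T_N$, $N\ge3$, by a constant:

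$$\min\ x_2\quad\text{subject to}\quad\pm\big(T_N(\omega)-x_1\big)\le x_2,\qquad\forall\,\omega\in[-1,1].$$

The solution is $(0,1)$, with contacts $\cos(i\pi/N)$, $i=0,\dots,N$. A multiplier assigns total mass $1/2$ to the even indices and $1/2$ to the odd indices.

The endpoints have order 1. The other contacts have order 2, with $\kappa_i=N^2/(2\sin^2(i\pi/N))$. By Theorem 2.10, the selected masses are proportional to $\sin(i\pi/N)$ within each parity class. In particular, the endpoints receive no mass. The multiplier of least Euclidean norm is instead constant within each class.

**Example 3** Let $k\ge1$, $K\ge2k+1$ and $q\ge0$. Minimize $-x_1-x_2$ subject to

$$x_1-\omega^k\le0,\qquad x_2+qx_1\omega-\omega^K\le0,\qquad x_2-\omega^K\le0,\qquad\forall\,\omega\in[0,1].$$

Here $x^*=0$, $k_*=k$ and $\Lambda=\{(1,u,1-u):0\le u\le1\}$. The functions $\phi_j(x^*,\cdot)$ and the vectors $a_i$ do not depend on $q$. For $q=0$, symmetry gives the limit $(1,1/2,1/2)$.

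Let $q>0$. The solution of (2.14) has $d_1>0$, so $b_2>0=b_3$.

If $K=2k+1$, the last two contacts are of type II, and $z_2(u)<z_3(u)$ for all $u\ge0$. Theorem 2.11 gives a limit with $\mu_2>1/2$.

If $K>2k+1$, the second contact is of type IV with $\max p_2>0$. Lemma 2.7 shows that $x_2<0$ eventually. The third constraint is then strictly satisfied, so the limit is $(1,1,0)$. This remains true if its exponent is increased beyond $K$, in which case the flattest contact receives no mass.

Thus, for every $K>2k$, the data used in Theorem 2.10 do not determine the limit.

**Example 4** Let $\psi_1,\psi_2$ be even functions vanishing at zero, with

$$\psi_1'(s)=e^{-2/s},\qquad\psi_2'(s)=e^{-(2+\sin\ln s)/s},\qquad s>0.$$

They are strictly convex and of class $C^\infty$. Minimize $-x_0+\psi_1(x_1)+\psi_2(x_2)$ subject to

$$x_0-x_j\omega-\omega^2\le0,\qquad\forall\,\omega\in[0,1],\ j=1,2.$$

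The unique solution is $0$, with two endpoint contacts of order 2. The first paragraph of the proof of Lemma 2.4 shows that penalty minimizers exist and tend to $0$. Put $v=x_0-\epsilon^\gamma W_1$, and let $\lambda_j$ be the two densities, with masses $\mu_j$. Equation (2.1) becomes

$$\mu_1+\mu_2=1,\qquad\psi_j'(x_j)=\int_0^1\omega\lambda_j(\omega)\,d\omega.$$

Strict convexity determines $x_1,x_2$, and the first equation then determines $x_0$. Hence the minimizer is unique and depends continuously on $\epsilon$.

These equations imply $x_j>0$ and $\eta/2\le v=O(\eta^{1/2})$. The last integral lies between a positive multiple of $v^3/\eta$ and $\sqrt v$. Therefore both $x_j$ are of exact order $1/|\ln\eta|$, and $v=o(x_j^2)$. The term $\omega^2$ is thus $o(v)$ on the supports, which gives

$$\mu_j\sim\frac{v^2}{2\eta x_j},\qquad\psi_j'(x_j)\sim\frac{v^3}{6\eta x_j^2}.$$

Taking logarithms in the second relation yields $2/x_1=(2+\sin\ln x_2)/x_2+O(1)$. Consequently,

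$$\frac{\mu_1}{\mu_2}=\frac{x_2}{x_1}+o(1)=1+\tfrac12\sin\ln x_2+o(1).$$

Since $x_2$ tends continuously to zero, the multiplier estimate does not converge. Hence the growth condition in Theorem 2.12(b) cannot be omitted, and neither can the requirement in (A2) that the contacts be interior.

## 4 Conclusions

In this paper, we have identified the multiplier selected by the penalty function of [14] in two settings. For convex problems satisfying (A1) and (A2), it solves an explicit zero-sum game, which also determines the curvatures of the selected solutions at the contacts carrying mass. At a strongly unique solution with contacts of finite orders, it is given by (2.13) up to the sharp bound $2k_*$ on the orders, and by (2.12) for generic data beyond that bound.

Some cases remain open. For degenerate contacts without strong uniqueness, and for data outside the generic set of Theorem 2.11, we prove only that the limit exists, under the hypotheses of Theorem 2.12. Values of $\gamma$ below the stated bounds are not treated.

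## References

[1] K.B. Athreya and C.-R. Hwang, Gibbs measures asymptotics, Sankhyā A 72 (2010) 191–207.

[2] H. Attouch, Viscosity solutions of minimization problems, SIAM Journal on Optimization 6 (1996) 769–806.

[3] A. Auslender, R. Cominetti and M. Haddou, Asymptotic analysis for penalty and barrier methods in convex and linear programming, Mathematics of Operations Research 22 (1997) 43–62.

[4] A. Auslender, M.A. Goberna and M.A. López, Penalty and smoothing methods for convex semi-infinite programming, Mathematics of Operations Research 34 (2009) 303–319.

[5] G. Bigi and R. Tomassini, Exact penalty methods with adaptive discretization for nonsmooth semi-infinite optimization, arXiv:2611.03920 (2026).

[6] M.V. Dolgopolik, Smooth exact penalty functions II: a reduction to standard exact penalty functions, arXiv:1801.07769.

[7] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

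[8] M. Halická, E. de Klerk and C. Roos, On the convergence of the central path in semidefinite optimization, SIAM Journal on Optimization 12 (2002) 1090–1099.

[9] W. Huyer and A. Neumaier, A new exact penalty function, SIAM Journal on Optimization 13 (2003) 1141–1158.

[10] C.-R. Hwang, Laplace's method revisited: weak convergence of probability measures, Annals of Probability 8 (1980) 1177–1182.

[11] Q. Lin, R. Loxton, K.L. Teo, Y.H. Wu and C. Yu, A new exact penalty method for semi-infinite programming problems, Journal of Computational and Applied Mathematics 261 (2014) 271–286.

[12] D.G. Luenberger, Optimization by Vector Space Methods, Wiley, 1969.

[13] O.L. Mangasarian, Normal solutions of linear programs, Mathematical Programming Study 22 (1984) 206–216.

[14] C. Yu, K.L. Teo, L. Zhang and Y. Bai, A new exact penalty function method for continuous inequality constrained optimization problems, Journal of Industrial and Management Optimization 6 (2010) 895–910.
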